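# Decentralized Coded Caching with Shared Caches: Second-Order Limits for Distinct Demands under Arbitrary Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** For shared caches with uniform random uncoded placement and distinct demands, Peter and Rajan found the optimal delivery time in the limit of infinite file size $F$. We determine the next term, of order $\sqrt F$ bits, for every association profile and over all zero-error delivery codes, up to a factor that depends only on the cached fraction $q$. With $L$ users at each of $\Lambda\ge2$ caches, its order is $(\sqrt q+\sqrt{1-q})^{\Lambda}\sqrt{LF}/\Lambda$. Hence the zero-padding loss of their scheme can be reduced by a factor of order $\Lambda\sqrt{L\ln\Lambda}$, and no further. If all caches serve different numbers of users, the loss can be removed entirely. The converse is an index coding inequality that strengthens the averaged acyclic bound. We also examine the equality of independence number and min-rank, on which the optimality of their error correcting scheme rests. It holds with probability tending to one if and only if no four caches serve the same number of users. Finally, for one slot of the online setting with a uniform profile, we find the exponent of the number of users per cache above which independent tie-breaking has an exponentially small relative loss.

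## I. Introduction

Coded caching lets a single broadcast serve several users, each of whom cancels the unwanted part with data stored in advance [1]. In its decentralized form, every cache stores a random fraction $q$ of every file [2]. In a shared cache network, several users read from the same cache [3].

Peter and Rajan [4] combined the two models. Suppose that the $\Lambda$ caches serve $\mathcal L_1\ge\dots\ge\mathcal L_\Lambda$ users with distinct demands. Their optimal delivery time, after summing a binomial series, is
$$T_D(\mathcal L)=\sum_{n=1}^{\Lambda}\mathcal L_n(1-q)^n. \tag{1}$$
They prove this by showing that the generalized independence number $\alpha$ of the underlying index coding problem equals its min-rank $\kappa$. From $\alpha=\kappa$ they deduce that concatenation with a classical code gives an optimal linear error correcting delivery.

That analysis replaces each subfile size by its mean. For files of $F$ bits the actual sizes fluctuate by order $\sqrt F$, whereas correcting a fixed number of errors costs only $O(\log F)$ bits. How far their delivery can be improved therefore depends on these fluctuations. This work determines their cost.

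### A. Related Work

The converses in [3]–[7] rest on the acyclic bound of index coding or on the equivalent entropy chain. For a uniform profile this bound misses the $\sqrt F$ term by a factor exponential in $\Lambda$ (Remark 1). Submodularity is known to improve on the acyclic bound in other index coding problems [8]. The case of three receivers was solved in [9].

Shanmugam *et al.* [10] began the finite-length analysis of random placement. Their lower bounds concern the algorithm of [2] and clique cover delivery. The schemes in [10], [11] reduce padding by treating a bit as if fewer caches held it, and we use the same move. We know of no earlier result that gives the order of the $\sqrt F$ term over arbitrary codes.

Our converse adapts an argument of Razborov [12]. He showed that a submodular complexity measure that is at most one on $m$ variables and their negations is $O(m)$ on every Boolean function. Negations are not available here, so Lemma 2 runs his random-function induction on slices, in the manner of an insertion sort. The connection between such measures and comparator circuits is developed in [13], and slices are known to have low amortized cost in secret sharing [14]. The online model is from [15], and Section VII uses Wyner's soft-covering method [16].

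### B. Contributions

All results assume distinct demands and the random uncoded placement of [4].

- The $\sqrt F$ term of the optimal expected delivery length is determined for every profile, up to a factor depending only on $q$. The scheme uses only XORs, and the converse allows nonlinear codes. (Sections V and VI).
- A lower bound is proved for every unicast index coding problem, in terms of the imbalance of its message sizes. (Section VI).
- For a uniform profile and a slot in which only tied files are requested, a threshold on the number of users per cache is found for independent tie-breaking. (Section VII).
- The profiles for which $\alpha=\kappa$ holds with probability tending to one are characterized. (Section VIII).

### C. Notation

We write $[n]=\{1,\dots,n\}$, $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. The binary entropy function is $h$. Throughout,
$$p=1-q,\qquad \theta=\sqrt q+\sqrt p>1 .$$
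The letter $C$ denotes a positive constant that depends only on $q$ and may change between uses. The constants in $\Theta_q(\cdot)$ also depend only on $q$.

### D. Paper Outline

Sections II and III give the model and the preliminaries, and Section IV states the results. The delivery scheme is in Section V and the converse in Section VI. Sections VII and VIII treat online caching and error correction. Section IX gives an example.

## II. System Model

A server holds $N$ files of $F$ independent uniform bits and broadcasts to $K\le N$ users. There are $\Lambda$ caches of $MF$ bits each, where $q=M/N\in(0,1)$ and $qF$ is an integer.

*a) Placement phase:* Each cache stores a uniformly random set of $qF$ bits of each file, independently over caches and files. The subfile $W^n_S$ consists of the bits of file $n$ stored at exactly the caches in $S$. The stored positions are known to all parties.

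*b) User-to-cache association phase:* Cache $\lambda$ serves $\mathcal L_\lambda$ users, and we call this number its *load*. Caches without users are discarded, so $\mathcal L_1\ge\dots\ge\mathcal L_\Lambda\ge1$. A *class* is a maximal set of caches with equal load. Class $c$ has $m_c$ caches of load $\ell_c$, and $a_c$ caches have a larger load.

*c) Delivery phase:* The users request distinct files. The demands and the association do not depend on the placement. The server sends an arbitrary function $X$ of the files, and every user must decode without error.

*Performance measure:* Let $\beta$ be the least length of $X$, in bits, for the realized placement. We study the *excess*
$$\Delta(\mathcal L,F)=\mathbb E\beta-F\,T_D(\mathcal L).$$
The excess of a particular scheme is defined in the same way from its length.

## III. Preliminaries

### A. Index Coding Problem

An *instance* with $m$ receivers is an array $x=(x_{i,T})$ indexed by $i\in T\subseteq[m]$. It has blocks $W_{i,T}$ of $x_{i,T}$ independent bits. Block $W_{i,T}$ is wanted by receiver $i$ and known to exactly the receivers in $T\setminus\{i\}$. We call $T$ its *label*. Every unicast index coding problem has this form.

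For an ordering $\tau$ of $[m]$, let $\tau(T)$ be the first element of $T$. Let $\bar x_T$ be the average of $x_{i,T}$ over $i\in T$. With sums over nonempty $T$, define
$$\alpha_\tau(x)=\sum_T x_{\tau(T),T},\qquad \bar\alpha(x)=\sum_T\bar x_T,$$
$$P(x)=\sum_T\max_{i\in T}x_{i,T},\qquad \Phi(x)=\sum_T\min_{y\in\mathbb R}\sum_{i\in T}|x_{i,T}-y| .$$
Thus $\bar\alpha$ is the average of $\alpha_\tau$ over all orderings, and $\Phi$ measures imbalance. The quantity $P$ is the length of *padded delivery*, which sends $\bigoplus_{i\in T}W_{i,T}$ for each $T$ after padding the shorter blocks with zeros. All four functions are positively homogeneous and $1$-Lipschitz in the $\ell_1$ norm.

A set of bits is *generalized independent* if each of its nonempty subsets contains a bit whose receiver knows no bit of that subset [17]. The bits counted by $\alpha_\tau$ form such a set. Conversely, given such a set, pick a receiver that wants one of its bits and knows none, delete that receiver's bits, and repeat. This yields an ordering $\tau$ for which $\alpha_\tau$ counts every bit of the set.

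The generalized independence number is therefore $\alpha=\max_\tau\alpha_\tau$. If $\kappa$ is the binary min-rank, which is the least length of a linear code, then $\alpha\le\beta\le\kappa\le P$.

### B. Corresponding Index Coding Problem for Shared Caches

Users at one cache have the same side information, so we merge them into one receiver. Bits that nobody wants can be fixed to zero. This gives an instance with $\Lambda$ receivers, in which $x_{i,T}$ is the sum of $|W^n_{T\setminus\{i\}}|$ over the files $n$ requested at cache $i$. For an ordering $\tau=(\tau_1,\dots,\tau_\Lambda)$,
$$\mathbb E\alpha_\tau(x)=F\sum_n\mathcal L_{\tau_n}p^n. \tag{2}$$

Consider a class $c$ with parameters $m,\ell,a$. Its *class instance* $x^c$ has receivers $a+1,\dots,a+m$, and for a set $B$ of these receivers,
$$x^c_{i,B}=\sum_{T:\;T\cap[a+m]=B}x_{i,T}.$$
For fixed $B$, the variables $x^c_{i,B}$ with $i\in B$ are independent and identically distributed. Their mean is $\ell Fw_B$, where $w_B=q^{|B|-1}p^{a+m-|B|+1}$.

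Let $\nu$ be the law of the random subset of the class that contains each cache independently with probability $u=\sqrt q/\theta$. Then
$$\sqrt{w_B}=\sqrt{p^{a+1}/q}\;\theta^m\,\nu(B). \tag{3}$$
If $\tau$ lists the caches by nonincreasing load, then $\alpha_\tau(x)=\sum_c\alpha_\tau(x^c)$. So (2) gives
$$\sum_c\mathbb E\bar\alpha(x^c)=F\,T_D(\mathcal L). \tag{4}$$

### C. Subfile Sizes

The following standard facts are derived in the Appendix. Put $\rho_S=q^{|S|}p^{\Lambda-|S|}$.

**Lemma 1.** *As $F\to\infty$, the vector $\big((|W^n_S|-F\rho_S)/\sqrt F\big)_{S\subseteq[\Lambda]}$ converges in law, with all moments, to a centered Gaussian vector $G$ with the following properties.*

1. *The covariance of $G$ is at most $\operatorname{diag}(\rho_S)$ in the semidefinite order.*
2. *The support of $G$ is the subspace on which $\sum_SG_S=0$ and $\sum_{S\ni\lambda}G_S=0$ for every $\lambda$.*
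3. *If $\Lambda\ge2$, then $\operatorname{Var}G_S\ge\min(p,q)^2\rho_S$.*

*Moreover, the event $\mathcal E$ that every subfile of every requested file has size within $F^{2/3}$ of its mean has probability $1-o(1/F)$.*

For a class instance, we apply the lemma to the first $a+m$ caches.

## IV. Main Results

Define
$$V(\mathcal L)=\sum_{c:\;m_c\ge2}\sqrt{\ell_c\,p^{a_c}}\;\frac{\theta^{m_c}}{m_c}.$$

**Theorem 1.** *There are constants $C_1,C_2>0$, depending only on $q$, such that for every fixed profile in the model of Section II,*
$$C_1V(\mathcal L)\le\liminf_{F\to\infty}\frac{\Delta(\mathcal L,F)}{\sqrt F}\le\limsup_{F\to\infty}\frac{\Delta(\mathcal L,F)}{\sqrt F}\le C_2V(\mathcal L). \tag{5}$$
*The upper bound is achieved by a linear scheme. If all loads are distinct, then $\Delta(\mathcal L,F)\to0$.*

*Proof:* The upper bound and the last assertion are proved in Section V, and the lower bound in Section VI.

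**Corollary 1.** *Let each of $\Lambda\ge2$ caches serve $L$ users, and let $F\to\infty$. The optimal excess is $\Theta_q\big(\theta^\Lambda\sqrt{LF}/\Lambda\big)$. The excess of Algorithm 1 of [4], with zero padding as in [2], is $\Theta_q\big(\theta^\Lambda L\sqrt{F\ln\Lambda}\big)$. Their ratio is $\Theta_q\big(\Lambda\sqrt{L\ln\Lambda}\big)$.*

*Proof:* The first statement is (5). The second is computed in the Appendix.

**Remark 1.** For the same profile, $\limsup_F(\mathbb E\alpha-FT_D)/\sqrt F\le\sqrt{2L\Lambda\ln\Lambda/q}$ (see the Appendix). So no choice of generalized independent sets can prove the lower bound in (5).

The converse comes from the following inequality, which involves no random placement.

**Theorem 2.** *For every instance $x$ with $m$ receivers,*
$$\bar\alpha(x)+\frac{\Phi(x)}{8m^2}\le\beta(x)\le\bar\alpha(x)+\Phi(x). \tag{6}$$
*The denominator $8m^2$ cannot be replaced by any function that is $o(m^2)$.*

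*Proof:* See Section VI.

**Theorem 3.** *Fix a profile in the model of Section II and let $F\to\infty$.*

*(a) If every class has at most three caches, then $\alpha=\beta=\kappa$ with probability tending to one.*

*(b) If some class has $m\ge4$ caches, then*
$$\liminf_{F\to\infty}\;\Pr\Big[\beta-\alpha\ge\frac{\sqrt F}{(2m-1)^2}\Big]>0 .$$

*Proof:* Part (a) is proved in Section V-B and part (b) in Section VIII.

Next, consider the online setting, where $q$ is the stored fraction of each partially cached file. When several files are tied as least recently sent, [4] makes all caches evict according to a common ordering.

Suppose instead that each cache keeps each tied file with probability $r\in(0,1)$, independently of everything else, and that these choices are known to all parties. This is the limiting form of evicting a random fraction $1-r$ of a large set of tied files. In the next slot, $L$ users at each cache request distinct tied files. Put
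$$T_{\rm ind}=\lim_{F\to\infty}\frac{\mathbb E\beta}{F},\qquad T_0=L\sum_{n=1}^\Lambda(1-rq)^n,\qquad I=h(rq)-r\,h(q)>0 .$$
Here $T_0$ is the delivery time (1) that would result from evicting random bits in place of whole files.

**Theorem 4.** *In this setting, let $0<\eta<I$. There are $\varepsilon>0$ and $\Lambda_0$, depending only on $q,r,\eta$, such that for $\Lambda\ge\Lambda_0$:*

*(a) If $L\ge2^{(I+\eta)\Lambda}$, then $T_0\le T_{\rm ind}\le(1+e^{-\varepsilon\Lambda})T_0$.*

*(b) If $L\le2^{(I-\eta)\Lambda}$, then $T_{\rm ind}\ge\big(1+\varepsilon/\log_2(2L)\big)T_0$.*

*Proof:* See Section VII.

## V. Delivery Scheme

Outside the event $\mathcal E$, the server sends the requested files uncoded, which adds $o(1)$ to the expected length. We describe the scheme on $\mathcal E$, for large $F$. The constants in $O(\cdot)$ may depend on the profile.

### A. Separating the Classes

For a label $T$, let $\ell(T)$ be the largest load in $T$, and put
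$$z_T=\Big\lfloor\big(\ell(T)-\tfrac12\big)Fq^{|T|-1}p^{\Lambda-|T|+1}\Big\rfloor .$$
The server sends the XOR of the first $z_T$ bits of the blocks $W_{i,T}$, $i\in T$, padding where needed. On $\mathcal E$, every member of $T$ with load below $\ell(T)$ obtains its whole block. Each member with load $\ell(T)$ has order $F$ bits left.

For a nonempty subset $B$ of class $c$ and $i\in B$, merge the leftovers of receiver $i$ over all $T$ with $T\cap[a_c+m_c]=B$. The merged block is known to $B\setminus\{i\}$. Its size is
$$y^c_{i,B}=x^c_{i,B}-z^c_B,$$
where $z^c_B$ is the sum of the corresponding $z_T$.

Passing from $x^c$ to $y^c$ lowers each of $\alpha_\tau$, $\bar\alpha$ and $P$ by $\sum_Bz^c_B$. This is exactly the number of bits already sent for these labels. It remains to deliver each $y^c$ separately.

### B. Classes with at Most Three Caches

If $m_c\le2$, then $P(y^c)=\alpha(y^c)$ and padded delivery suffices.

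Let the class be $\{1,2,3\}$ and write $y=y^c$. Send the blocks with singleton labels uncoded. For each pair $\{i,j\}$, send a sum of length $s_{ij}=\max(y_{i,ij},y_{j,ij})$. The shorter block is filled up with bits from the same receiver's block of label $123$, which the other receiver knows. Only $O(F^{2/3})$ such bits are needed, so enough are available. Finally, send the padded sum of what remains of the three blocks of label $123$.

With $\{i,j,k\}=\{1,2,3\}$, the total length is
$$\sum_iy_{i,\{i\}}+\max_i\big(y_{i,123}+y_{i,ij}+y_{i,ik}+s_{jk}\big)=\alpha(y).$$

If every class has at most three caches, the whole scheme is linear and has length $\sum_c\alpha(x^c)\le\alpha(x)$. This proves Theorem 3(a). If all loads are distinct, the length is $\alpha_\tau(x)$ for $\tau=(1,\dots,\Lambda)$, and (2) gives $\Delta\to0$.

### C. Balancing a General Class

Fix a class with parameters $m\ge2,\ell,a$. A bit of receiver $i$ may be moved from label $B$ to label $B\setminus\{j\}$, $j\ne i$, since this only ignores side information.

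Starting from $x^{(0)}=x^c$, we define real arrays $x^{(1)},x^{(2)},x^{(3)}$ for every outcome of the placement. Put $d^{(s)}=x^{(s)}-\mathbb Ex^{(s)}$. To obtain $x^{(s+1)}$, make the following moves simultaneously for all $i\in B$, where $t=|B|$.

- If $d^{(s)}_{i,B}>0$ and $t>1$, move this surplus in equal parts to the $t-1$ labels $B\setminus\{j\}$, $j\in B\setminus\{i\}$.
- If $d^{(s)}_{i,B}<0$ and $t<m$, draw this deficit in equal parts from the $m-t$ labels $B\cup\{j\}$, $j\notin B$.

On $\mathcal E$, every amount moved is $O(F^{2/3})$. After rounding, the moves can therefore be carried out on the blocks of $y^c$. The server does so and then uses padded delivery. Including the bits sent in Section V-A, the class costs $P(x^{(3)})+O(1)$ bits.

### D. Delivery Time Calculation

Fix a receiver $i$ and omit it from the notation. We have $d^{(s+1)}=\Psi(d^{(s)})-\mathbb E\Psi(d^{(s)})$, where
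$$\Psi_B(d)=\frac1t\sum_{j\notin B}d^+_{B\cup\{j\}}-\frac1{m-t+1}\sum_{j\in B\setminus\{i\}}d^-_{B\setminus\{j\}}\qquad(1<t<m). \tag{7}$$
For $t=1$ there is an additional term $d_B^+$, and for $t=m$ an additional term $-d_B^-$.

The map $\Psi$ is Lipschitz and positively homogeneous. By Lemma 1, $d^{(s)}/\sqrt F$ therefore converges, with its moments, to the result of the same recursion applied to the Gaussian limit. Let $v^{(s)}_B$ be the limiting variance of $d_B^{(s)}/\sqrt F$. If $d_B^{(s)}$ is $A_{B'}$-Lipschitz in $d^{(0)}_{B'}$ for each $B'$, the Gaussian Poincaré inequality and Lemma 1(1) give
$$v_B^{(s)}\le\ell\sum_{B'}A_{B'}^2\,w_{B'} . \tag{8}$$
Only labels $B'$ within Hamming distance three of $B$ occur, and these satisfy $w_{B'}\le Cw_B$.

By symmetry, the mean and variance of $x^{(3)}_{i,B}$ do not depend on $i\in B$. Hence
$$\mathbb EP(x^{(3)})\le\mathbb E\bar\alpha(x^{(3)})+\sum_B\sqrt{|B|\operatorname{Var}x^{(3)}_{i,B}} .$$
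Moving a bit from a label of size $t$ to one of size $t-1$ raises $\bar\alpha$ by $1/(t(t-1))$. So the moves started by $(i,B)$ in round $s$ raise $\bar\alpha$ by at most $2|d^{(s)}_{i,B}|/|B|^2$. It follows that
$$\limsup_{F\to\infty}\frac{\mathbb EP(x^{(3)})-\mathbb E\bar\alpha(x^c)}{\sqrt F}\le\sum_B\Big(\sqrt{|B|\,v_B^{(3)}}+\frac2{|B|}\sum_{s=0}^2\sqrt{v_B^{(s)}}\Big). \tag{9}$$

Each $\Psi_B$ depends on at most $m$ variables and is $1$-Lipschitz in each. Thus $\sum_{B'}A_{B'}\le m^3$, and every summand in (9) is at most $Cm^4\sqrt{\ell w_B}$.

Call $B$ *central* if $u/2\le|B|/m\le(1+u)/2$. Suppose that $m$ exceeds a suitable constant depending on $q$. Then, within distance three of a central label, (7) applies and its coefficients are at most $C/m$. So $A_{B'}$ is at most $(C/m)^s$ times the number of $s$-step walks from $B$ to $B'$ in the cube.

The squares of these walk counts sum to the number of closed walks of length $2s$ at $B$, which is at most $15m^s$ for $s\le3$. By (8), $v_B^{(s)}\le C\ell w_Bm^{-s}$. A central summand in (9) is therefore at most $C\sqrt{\ell w_B}/m$.

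By Hoeffding's inequality, the labels that are not central have $\nu$-measure at most $2e^{-m/C}$. Using (3), the right side of (9) is at most
$$C\sqrt{\ell p^a}\,\theta^m\Big(\frac1m+m^4e^{-m/C}\Big)\le C\sqrt{\ell p^a}\,\frac{\theta^m}m .$$
For the finitely many smaller values of $m$, the bound valid for all summands gives the same conclusion. A class with $m=1$ costs exactly $\bar\alpha(x^c)$. Summing over the classes and using (4) proves the upper bound in (5). ∎

## VI. Converse

### A. Admissible Set Functions

Fix an instance with $m$ receivers. Let $\Omega$ be the family of all subsets of $[m]$, and let $\mathcal D_i=\{T:i\in T\}$. For $\mathcal F\subseteq\Omega$, write $x_i(\mathcal F)=\sum_{T\in\mathcal F\cap\mathcal D_i}x_{i,T}$.

Call a function $g$ on the subfamilies of $\Omega$ *admissible* if it is nondecreasing and supermodular, $g(\emptyset)=0$, and
$$g(\mathcal F\cup\mathcal D_i)-g(\mathcal F)\ge x_i(\Omega\setminus\mathcal F)\quad\text{for all }\mathcal F,\ i. \tag{10}$$

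Every code gives an admissible function, namely $g(\mathcal F)=I(X;W_{\mathcal F})$, where $W_{\mathcal F}$ collects all blocks with labels in $\mathcal F$. Indeed, $H(W_{\mathcal F})$ is modular and $H(W_{\mathcal F}\mid X)$ is submodular. The side information $Z_i$ of receiver $i$ is part of $W_{\mathcal D_i}$, and $(X,Z_i)$ determines all of $W_{\mathcal D_i}$. So the left side of (10) equals
$$I(X;W_{\mathcal D_i}\mid W_{\mathcal F})\ge I(X;W_{\mathcal D_i}\mid W_{\mathcal F},Z_i)=H(W_{\mathcal D_i}\mid W_{\mathcal F},Z_i)=x_i(\Omega\setminus\mathcal F).$$
For an optimal code, $g(\Omega)\le\beta$.

### B. A Lemma on Slices

A family is a *$t$-slice* if it contains every set of size greater than $t$ and no set of size less than $t$. Its sets of size $t$ are arbitrary.

**Lemma 2.** *Let $\mu$ be a nonnegative submodular function on the subfamilies of $\Omega$, with $\mu(\Omega)=0$. If $\mathcal F_t$ is a $t$-slice for each $0\le t\le m$, then*
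$$\sum_{t=0}^m\mu(\mathcal F_t)\le2\mu(\emptyset)+4\sum_{k=1}^m\mu(\mathcal D_k).$$

*Proof:* For $0\le t\le n\le m$, choose a uniformly random $t$-slice of subsets of $[n]$. Let $\mathcal G_{n,t}$ consist of all $T\subseteq[m]$ for which $T\cap[n]$ lies in it. Put $b_n=\sum_{t=0}^n\mathbb E\mu(\mathcal G_{n,t})$. Then $b_0=\mu(\emptyset)/2$. We claim that
$$b_{n+1}\le b_n+\mu(\mathcal D_{n+1}). \tag{11}$$

Take $\mathcal G_t=\mathcal G_{n,t}$ independent for $0\le t\le n$, and set $\mathcal G_{-1}=\Omega$ and $\mathcal G_{n+1}=\emptyset$. These families decrease with $t$ for every outcome. With $\mathcal D=\mathcal D_{n+1}$, define
$$\mathcal G'_t=\mathcal G_t\cup(\mathcal D\cap\mathcal G_{t-1}),\qquad0\le t\le n+1 .$$
This family agrees with $\mathcal G_t$ outside $\mathcal D$ and with $\mathcal G_{t-1}$ on $\mathcal D$. By independence, it has the law of $\mathcal G_{n+1,t}$. Submodularity gives
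$$\mu(\mathcal G'_t)+\mu(\mathcal D\cap\mathcal G_t)\le\mu(\mathcal G_t)+\mu(\mathcal D\cap\mathcal G_{t-1}).$$
Sum over $0\le t\le n$. The intersection terms telescope, and $\mathcal D\cap\mathcal G_n=\mathcal G'_{n+1}$. Taking expectations proves (11). Thus $b_m\le\mu(\emptyset)/2+\sum_k\mu(\mathcal D_k)$.

Now fix $t$ and let $\mathcal H_1=\mathcal G_{m,t}$. Obtain $\mathcal H_2$, $\mathcal H_3$ and $\mathcal H_4$ from $\mathcal H_1$ by reversing the membership of, respectively, the $t$-sets in $\mathcal F_t$, the $t$-sets outside $\mathcal F_t$, and all $t$-sets. Each of the four families is a uniformly random $t$-slice, and
$$\mathcal F_t=(\mathcal H_1\cap\mathcal H_3)\cup(\mathcal H_2\cap\mathcal H_4).$$
A nonnegative submodular function is subadditive under both union and intersection. Hence $\mu(\mathcal F_t)\le4\,\mathbb E\mu(\mathcal G_{m,t})$. Summing over $t$ completes the proof. ∎

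### C. The Index Coding Bound

For $k\ne i$, let $\alpha_{k,i}$ be the largest $\alpha_\tau$ over the orderings that begin with $k,i$.

**Lemma 3.** *Let $g$ be admissible and $R=g(\Omega)$. Then $R\ge\alpha$, and*
$$P-R\le4\sum_{k\ne i}(R-\alpha_{k,i}), \tag{12}$$
$$\Phi\le8m^2(R-\bar\alpha). \tag{13}$$
*The sum in (12) is over ordered pairs.*

*Proof:* The case $m=1$ is immediate from (10), so let $m\ge2$. Define
$$\mu_i(\mathcal F)=g(\mathcal D_i)-g(\mathcal F\cap\mathcal D_i)-x_i(\Omega\setminus\mathcal F).$$
This function is submodular, and $\mu_i(\Omega)=\mu_i(\mathcal D_i)=0$. It is nonnegative by (10) applied to $\mathcal F\cap\mathcal D_i$. Supermodularity of $g$ gives
$$g(\mathcal F\cup\mathcal D_i)-g(\mathcal F)\ge x_i(\Omega\setminus\mathcal F)+\mu_i(\mathcal F).$$
Start from the empty family and add $\mathcal D_{\tau_1},\mathcal D_{\tau_2},\dots$ in turn. We obtain
$$R\ge\alpha_\tau+\mu_{\tau_1}(\emptyset)+\mu_{\tau_2}(\mathcal D_{\tau_1}).$$
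In particular $R\ge\alpha$, and
$$\sigma:=\sum_{k\ne i}\big(\mu_k(\emptyset)+\mu_i(\mathcal D_k)\big)\le\sum_{k\ne i}(R-\alpha_{k,i})\le m(m-1)(R-\bar\alpha). \tag{14}$$

List the nonempty labels by nonincreasing size. Let $\gamma_T$ be the increase in $g$ when $T$ is added to the labels before it. With $\mathcal A_t=\{T:|T|>t\}$, we have $\sum_{|T|>t}\gamma_T=g(\mathcal A_t)\le R$.

Fix $i$, and let $\mathcal S_t$ be the family of $t$-sets $T\ni i$ with $x_{i,T}>\gamma_T$. Increments of a supermodular function can only decrease when the base family shrinks. Therefore
$$\sum_{T\in\mathcal S_t}\gamma_T\ge g\big((\mathcal A_t\cap\mathcal D_i)\cup\mathcal S_t\big)-g(\mathcal A_t\cap\mathcal D_i)=x_i(\mathcal S_t)+\mu_i(\mathcal A_t)-\mu_i(\mathcal A_t\cup\mathcal S_t).$$
Since $\mu_i(\mathcal A_t)\ge0$ and $\mathcal A_t\cup\mathcal S_t$ is a $t$-slice, Lemma 2 yields
$$\sum_{T\ni i}(x_{i,T}-\gamma_T)^+\le\sum_t\mu_i(\mathcal A_t\cup\mathcal S_t)\le2\mu_i(\emptyset)+4\sum_{k\ne i}\mu_i(\mathcal D_k).$$
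Summing over $i$,
$$\sum_{T}\sum_{i\in T}(x_{i,T}-\gamma_T)^+\le4\sigma. \tag{15}$$
Hence $P\le\sum_T\gamma_T+4\sigma\le R+4\sigma$, and (14) gives (12).

Next, add $\mathcal D_{\tau_1},\mathcal D_{\tau_2},\dots$ to $\mathcal A_t$, use (10), and average over $\tau$. This gives $R-g(\mathcal A_t)\ge\sum_{|T|\le t}\bar x_T$, or equivalently
$$\sum_{|T|>t}(\gamma_T-\bar x_T)\le R-\bar\alpha .$$
Summing over $0\le t<m$ counts each $T$ exactly $|T|$ times, so
$$\sum_T\sum_{i\in T}(\gamma_T-x_{i,T})\le m(R-\bar\alpha). \tag{16}$$
Using $|z|=2z^+-z$ with (14)–(16),
$$\Phi\le\sum_T\sum_{i\in T}|x_{i,T}-\gamma_T|\le8\sigma+m(R-\bar\alpha)\le8m^2(R-\bar\alpha).\qquad∎$$

The lower bound in (6) is (13) applied to an optimal code. The upper bound follows from $\beta\le P\le\bar\alpha+\Phi$.

### D. Lower Bound for Shared Caches

Let $g$ come from an optimal code for the caching instance. Consider a class with cache set $\mathcal C$ and parameters $m,\ell,a$. For a family $\mathcal F$ of subsets of $\mathcal C$, put
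$$\mathcal F^\uparrow=\big\{T\subseteq[\Lambda]:\ T\cap[a]\ne\emptyset\ \text{ or }\ T\cap\mathcal C\text{ is a nonempty member of }\mathcal F\big\}.$$
This map preserves unions and intersections, and $(\mathcal F\cup\mathcal D_i)^\uparrow=\mathcal F^\uparrow\cup\mathcal D_i$ for $i\in\mathcal C$. It follows that
$$g_c(\mathcal F)=g(\mathcal F^\uparrow)-g(\emptyset^\uparrow)$$
is admissible for $x^c$.

Let $R_c$ be the value of $g_c$ on the family of all subsets of $\mathcal C$. These values telescope over the classes, so
$$\beta\ge\sum_cR_c. \tag{17}$$
By (13) and (4), for every $F$,
$$\Delta(\mathcal L,F)\ge\sum_c\frac{\mathbb E\Phi(x^c)}{8m_c^2}. \tag{18}$$

Let $m\ge2$. In each label $B$, choose $\lfloor|B|/2\rfloor$ disjoint pairs of receivers. The contribution of $B$ to $\Phi(x^c)$ is at least the sum of $|x^c_{i,B}-x^c_{j,B}|$ over these pairs. Two independent copies of a Gaussian variable with standard deviation $s$ differ on average by $2s/\sqrt\pi\ge s$. So Lemma 1(3) gives
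$$\lim_{F\to\infty}\frac{\mathbb E|x^c_{i,B}-x^c_{j,B}|}{\sqrt F}\ge\min(p,q)\sqrt{\ell w_B}.$$
By considering $\lfloor m/2\rfloor$ fixed disjoint pairs in the class,
$$\sum_B\nu(B)\lfloor|B|/2\rfloor\ge\lfloor m/2\rfloor u^2\ge mq/6 .$$
Together with (3), these give
$$\liminf_{F\to\infty}\frac{\mathbb E\Phi(x^c)}{\sqrt F}\ge\frac{\min(p,q)\sqrt{pq}}6\;m\,\theta^m\sqrt{\ell p^a}. \tag{19}$$
Now (18) proves the lower bound in (5), with $C_1=\min(p,q)\sqrt{pq}/48$. This completes the proof of Theorem 1.

Finally, take a uniform profile with $m$ caches and $q=1/2$. For large $F$, (19) and the upper bound in (5) give $\mathbb E(\beta-\bar\alpha)\le C\,\mathbb E\Phi/m^2$. So the order $m^2$ in (6) is best possible, which completes the proof of Theorem 2. ∎

## VII. Online Coded Caching without an Ordering of Files

We prove Theorem 4. For a requested file, let $\xi$ be the set of caches that keep it. Let $Q_\xi$ be the law of the random subset of $\xi$ that contains each element independently with probability $q$. Then $Q=\mathbb EQ_\xi$ is the product measure with parameter $rq$.

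Given the evictions, $x/F$ converges in mean to the array
$$\hat x_{i,T}=\sum_{\text{files requested at }i}Q_\xi(T\setminus\{i\}).$$
Since $\beta$ is subadditive and $1$-Lipschitz in $x$, the limit $T_{\rm ind}$ exists. Since $\mathbb E\bar\alpha(\hat x)=T_0$, Theorem 2 gives
$$T_0+\frac{\mathbb E\Phi(\hat x)}{8\Lambda^2}\le T_{\rm ind}\le T_0+\mathbb E\Phi(\hat x). \tag{20}$$

When $\xi$ is random and $S$ is drawn from $Q_\xi$, the variable $\log_2(Q_\xi(S)/Q(S))$ is a sum of $\Lambda$ independent bounded terms of mean $I$. Call $(\xi,S)$ *typical* if this sum is within $\eta\Lambda/2$ of $I\Lambda$. Let $x'$ be $\hat x$ with the atypical terms deleted. By Hoeffding's inequality, for some $\varepsilon_1=\varepsilon_1(q,r,\eta)>0$,
$$\mathbb E|\Phi(\hat x)-\Phi(x')|\le\mathbb E\|\hat x-x'\|_1\le2\Lambda Le^{-\varepsilon_1\Lambda}. \tag{21}$$

*Case (a).* Write $S=T\setminus\{i\}$. The $L$ terms of $x'_{i,T}$ are independent. Each is at most $2^{(I+\eta/2)\Lambda}Q(S)$ and has mean at most $Q(S)$. Hence
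$$\operatorname{Var}x'_{i,T}\le L\,2^{(I+\eta/2)\Lambda}Q(S)^2\le L^2Q(S)^2\,2^{-\eta\Lambda/2}.$$
The mean of $x'_{i,T}$ does not depend on $i\in T$, so $\mathbb E\Phi(x')\le\Lambda L\,2^{-\eta\Lambda/4}$. The claim follows from (20), (21) and $T_0\ge L(1-rq)$.

*Case (b).* For each $\xi$, the typical sets $S$ have total $Q$-measure at most $2^{-(I-\eta/2)\Lambda}$. So for every receiver $j$ and every outcome,
$$\sum_{T:\;x'_{j,T}>0}Q(T\setminus\{j\})\le2^{-\eta\Lambda/2}.$$
The entries of different receivers are independent, and $\mathbb Ex'_{i,T}\le LQ(T\setminus\{j\})$ for $i,j\in T$. The expected mass of $x'$ on labels with two or more nonzero entries is therefore at most $\Lambda^2L\,2^{-\eta\Lambda/2}$. The expected mass on singleton labels is at most $\Lambda L(1-rq)^\Lambda$.

Every other label has a zero entry and at most one nonzero entry, so it contributes its whole mass to $\Phi(x')$. The expected total mass of $\hat x$ is $\Lambda L(1-rq)$. With (20) and (21), we obtain for large $\Lambda$
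$$T_{\rm ind}\ge T_0+\frac{L(1-rq)}{16\Lambda}. \tag{22}$$

Removing caches together with their users cannot increase $T_{\rm ind}$. Apply (22) to the first $m=\max\{\Lambda_0,\lceil\log_2L/(I-\eta)\rceil\}\le\Lambda$ caches. This lowers $T_0$ by at most $L(1-rq)^{m+1}/(rq)$, which is at most $L(1-rq)/(32m)$ if $\Lambda_0$ is large. Thus
$$T_{\rm ind}\ge T_0+\frac{L(1-rq)}{32m}\ge\Big(1+\frac{rq}{32m}\Big)T_0 .$$
Since $m$ is at most a constant times $\log_2(2L)$, this proves (b). ∎

**Remark 2.** Suppose the requests are drawn uniformly from the tied files. A common ordering removes a fraction $1-r$ of these files from every cache, so its expected delivery time in this slot is at least $(1-r)\Lambda L$. Since $T_0<L/(rq)$, independent tie-breaking is better by a factor of order $\Lambda$ in case (a).

## VIII. Error Correcting Delivery

Let $N_2[k,d]$ be the least length of a binary linear code with dimension $k$ and minimum distance $d$. By [17], the least length of a binary linear index code that corrects $\delta$ errors lies between $N_2[\alpha,2\delta+1]$ and $N_2[\kappa,2\delta+1]$. The upper value is attained by concatenation.

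If every class has at most three caches, Theorem 3(a) shows that these two values coincide with probability tending to one. Concatenating the scheme of Sections V-A and V-B with an optimal classical linear code is then exactly optimal among linear schemes.

For every profile and fixed $\delta$, (5) also holds with $\beta$ replaced by the least length of a $\delta$-error correcting delivery, linear or not. Such a delivery has length at least $\beta$, and a shortened BCH code adds only $O(\log F)$ bits to our scheme.

It remains to show that four equal loads can separate $\alpha$ from $\kappa$.

*Proof of Theorem 3(b):* On $\mathcal E$ and for large $F$, (2) shows that $\alpha_\tau(x)$ is maximized by an ordering of nonincreasing load. So $\alpha(x)=\sum_c\alpha(x^c)$. By (17) and Lemma 3, for any one class $c$,
$$\beta-\alpha\ge R_c-\alpha(x^c). \tag{23}$$

Take a class with $m\ge4$ caches, and name four of them $1,2,3,4$. Let $e$ be the array whose only nonzero entries are
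$$e_{1,\{1,2,4\}}=e_{1,\{1,3,4\}}=1,\qquad e_{1,\{1,4\}}=e_{1,\{1,2,3,4\}}=-1 .$$
Then $P(e)=2$. Also, $\alpha_\tau(e)=-1$ if both $2$ and $3$ precede $1$ and $1$ precedes $4$, and $\alpha_\tau(e)=0$ otherwise. Every pair $k,i$ begins an ordering of the second kind: if $1\in\{k,i\}$ any continuation works, and otherwise we put $1$ last. Hence $\alpha(e)=\alpha_{k,i}(e)=0$ for all $k\ne i$.

For one file requested at cache $1$, consider the deviation that is $+1$ at $S=\{2,4\},\{3,4\}$ and $-1$ at $S=\{4\},\{2,3,4\}$. It satisfies the constraints of Lemma 1(2). So $e$ lies in the support of the limit law of $(x^c-\mathbb Ex^c)/\sqrt F$. With $\zeta=1/(2(2m-1)^2)$, the event
$$\big\|(x^c-\mathbb Ex^c)/\sqrt F-e\big\|_1<\zeta$$
therefore has probability bounded away from zero for large $F$.

Put $b=\mathbb E\bar\alpha(x^c)$. The means of $x^c$ are equal within each label, so on this event
$$P(x^c)\ge b+(2-\zeta)\sqrt F,\qquad\alpha_{k,i}(x^c)\ge b-\zeta\sqrt F,\qquad\alpha(x^c)\le b+\zeta\sqrt F .$$
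Write $R_c=b+s\sqrt F$. Inequality (12) gives $2-\zeta-s\le4m(m-1)(s+\zeta)$, so $s+\zeta\ge2/(2m-1)^2$. Thus
$$R_c-\alpha(x^c)\ge(s-\zeta)\sqrt F\ge\frac{\sqrt F}{(2m-1)^2},$$
and (23) completes the proof. ∎

For these profiles, the equality $\alpha=\kappa$ that [4], [7] obtain from the mean subfile sizes fails for the realized placement with nonvanishing probability. We do not claim that concatenation with a best index code is then suboptimal.

## IX. Example

Take the network of Example 1 in the examples section of [4], with $K=N=4$, $\Lambda=2$ and $q=1/2$. Each subfile size has variance asymptotic to $F/16$. The maximum of two independent copies of a Gaussian variable with standard deviation $s$ exceeds their mean by $s/\sqrt\pi$ on average.

For $\mathcal L=(3,1)$, Algorithm 1 of [4] pads the sum $W^1_{\{2\}}\oplus W^4_{\{1\}}$. The scheme of Section V adds $W^4_{\{1\}}$ to the much longer concatenation of $W^1_{\{2\}},W^2_{\{2\}},W^3_{\{2\}}$, and this loss disappears.

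For $\mathcal L=(2,2)$, Algorithm 1 pads two sums of single subfiles. The optimal scheme pads one sum of blocks that are twice as long. The resulting excesses, in bits, are as follows.

| Profile | $T_D(\mathcal L)$ | Excess of Algorithm 1 of [4] | Optimal excess |
|---|---|---|---|
| $(3,1)$ | $7/4$ | $\sim\sqrt{F/(16\pi)}$ | $o(1)$ |
| $(2,2)$ | $3/2$ | $\sim\sqrt{F/(4\pi)}$ | $\sim\sqrt{F/(8\pi)}$ |

## X. Conclusion

Under random uncoded placement and distinct demands, the second-order cost of delivery comes entirely from caches with equal loads. A class of $m\ge2$ such caches contributes in proportion to $\theta^m/m$, and nonlinear codes can improve on XOR delivery in this term by at most a factor depending on $q$. The same converse shows when the realized index coding problem meets the acyclic bound, and gives a threshold for independent tie-breaking. The exact second-order constant for classes of four or more caches remains open.

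## Appendix

### A. Derivation of Lemma 1

Reveal the caches one at a time. Given the previous step, the number of bits that agree with $S$ on the first $k$ caches is hypergeometric. Hoeffding's inequality for sampling without replacement gives
$$\Pr\big[\,\big||W^n_S|-F\rho_S\big|>\Lambda z\,\big]\le2\Lambda e^{-2z^2/F}.$$
This proves the assertion about $\mathcal E$ and bounds all normalized moments.

The vector of subfile sizes is multinomial with parameters $(\rho_S)$, conditioned on each cache holding exactly $qF$ bits. By Stirling's formula, its probability at a feasible normalized deviation $y$ is proportional to $(1+o(1))\exp(-\sum_Sy_S^2/2\rho_S)$, uniformly for bounded $y$. So the limit is a vector of independent $\mathcal N(0,\rho_S)$ variables conditioned on the linear constraints in part 2. This gives parts 1 and 2.

The variance of $G_S$ is the squared $L^2(\rho)$ distance from the indicator of $S$ to the affine functions on the cube. With $r_k=q$ for $k\in S$ and $r_k=p$ otherwise, it equals
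$$\rho_S\Big(1-\rho_S-\rho_S\sum_k\frac{1-r_k}{r_k}\Big).$$
The bracket is the probability that a set drawn from $\rho$ differs from $S$ in at least two places. For $\Lambda\ge2$ this is at least $\min(p,q)^2$, which gives part 3.

### B. Calculations for a Uniform Profile

Algorithm 1 of [4] runs padded delivery $L$ times, with one user per cache each time. By Lemma 1, the $|T|$ independent blocks with label $T$ in one round are asymptotically Gaussian, with standard deviation $\Theta_q(\sqrt{Fw_T})$. The expected maximum of $t$ independent standard Gaussian variables is $\Theta(\sqrt{\ln t})$. By (3), the total excess is
$$\Theta_q\Big(L\sqrt F\,\theta^\Lambda\sum_{T\ne\emptyset}\nu(T)\sqrt{\ln|T|}\Big)=\Theta_q\big(\theta^\Lambda L\sqrt{F\ln\Lambda}\big).$$

For Remark 1, Lemma 1(1) shows that each $(\alpha_\tau-FT_D)/\sqrt F$ has a centered Gaussian limit of variance at most $L\sum_np^n\le L/q$. The expected maximum of $\Lambda!$ such variables is at most $\sqrt{2(L/q)\ln\Lambda!}\le\sqrt{2L\Lambda\ln\Lambda/q}$.
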